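# Test for equality of high-dimensional Gaussian correlation matrices without spectral conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine invariant tests for equality of Gaussian covariance matrices need no condition on the common matrix. We ask whether this property survives when the variances are unknown and only the correlation matrices are compared. For Gaussian samples whose dimension-to-sample-size ratios converge in $(0,1)$, it does. We construct an explicit function of two sample correlation matrices that, under the null hypothesis, is within $O_p(p^{-1/4})$ of the Kullback–Leibler statistic of an oracle who knows the variances. The bound is uniform over all positive definite $p\times p$ correlation matrices. The resulting test has asymptotically exact size, has the oracle's power against dense alternatives, and is minimax rate optimal in a scale-free Kullback–Leibler divergence. It uses a data-driven correction for the fitted variances, which no fixed centering can replace. The test extends to any fixed number of samples.

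*Key words and phrases.* Sample correlation matrices, factor models, matrix scaling, Stein–Haff identity, Wilks phenomenon.

## 1. Introduction

Suppose that $K$ independent $p$-dimensional Gaussian populations are observed, the $\ell$th through $n_\ell+1$ independent vectors. Let $\Sigma_\ell$ and $R_\ell$ be its covariance and correlation matrices. Let $S_\ell$ be the sample covariance matrix, with divisor $n_\ell$, and $\hat R_\ell$ the sample correlation matrix. Means and variances are unknown. We study the hypotheses
$$H_{02}:R_1=R_2\qquad\text{and}\qquad H_{0K}:R_1=\dots=R_K .$$

If the variances were known, $H_{02}$ would be a hypothesis about covariance matrices. An affine invariant statistic would then have the same null law for every common matrix, however ill conditioned. Our question is the following.

*When $p$ is proportional to the sample sizes, can such a statistic be recovered from $\hat R_1$ and $\hat R_2$ alone, for every correlation matrix?*

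### 1.1. Existing literature

For fixed $p$, the one sample statistic of Kullback (1967) has a limit law that depends on the correlation matrix [Aitkin (1969)]. Zheng, Cheng, Guo and Zhu (2019) cite this as evidence that correlation matrices are harder to test than covariance matrices, and their remark prompted our question. Jennrich (1970) obtained a chi-square limit by removing the scale directions with the matrix $I+R\circ R^{-1}$, where $\circ$ is the entrywise product. Browne (1978) treated the likelihood ratio test. Kuketayev (2026) connected Jennrich's statistic with the quotient geometry of David and Gu (2019). These results keep $p$ fixed.

In high dimension, invariant covariance tests were calibrated by Bai, Jiang, Yao and Zheng (2009) and Jiang and Yang (2013). For correlation matrices, Cai and Zhang (2016) gave a test for sparse differences. The work closest to ours is Zheng et al. (2019), whose tests of $H_{02}$ and $H_{0K}$ use $\operatorname{tr}(\hat R_1-\hat R_2)^2$ and assume bounded spectral norms. Yin, Li, Tian and Zheng (2022) and Chen, Zheng and Zou (2024) studied one sample correlation matrix multiplied by a deterministic matrix, under regularity conditions on the population.

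Two recent papers weaken the spectral conditions. Zhou and Yin (2026) allow a fixed number of diverging spikes and compare a spectral summary of two samples. Zhao (2026) proves a central limit theorem for $\log\det\hat R_1$ under every Gaussian correlation matrix. Statistics of these two kinds do not separate different correlation matrices having the same spectrum in general.

### 1.2. Our contributions

For Gaussian data with $p/n_\ell\to y_\ell\in(0,1)$, we minimize the Kullback–Leibler divergence between the two samples over the $p$ unknown scale ratios. We obtain four results.

(I) The minimization lowers the statistic by an amount comparable to its standard deviation. This amount depends on the common correlation matrix, so the Wilks phenomenon fails.

(II) The amount can be estimated with error $O_p(p^{-1/4})$ under $H_{02}$, uniformly over all positive definite correlation matrices. This answers the question. Any number of factors of any strength is allowed, as are nearly exact linear relations. We know of no earlier result of this kind for two samples in the proportional regime.

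(III) The test has the oracle's power against dense alternatives and attains the minimax separation rate in the minimized divergence. If some $n_\ell<p$, no test based on sample correlation matrices has nontrivial uniform power at any separation.

(IV) The size and consistency results extend to $H_{0K}$ for fixed $K$.

Unlike Zheng et al. (2019), we require normality and $p<n_\ell$, and we do not target sparse alternatives. We have not studied finite-sample accuracy.

Section 2 treats two samples and Section 3 treats several. Complete proofs are in the Appendices.

## 2. Test statistic for two sample testing problem

We define the statistic in Section 2.1, derive its null distribution in Section 2.2 and study its power in Section 2.3.

### 2.1. Test statistic

Write $D_x$ for the diagonal matrix with diagonal $x$, and put
$$\mathcal L(\Sigma_1,\Sigma_2)=\operatorname{tr}(\Sigma_1^{-1}\Sigma_2)-\log\det(\Sigma_1^{-1}\Sigma_2)-p,$$
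$$\mathcal D(R_1,R_2)=\min_{x\in(0,\infty)^p}\mathcal L(\Sigma_1,D_x\Sigma_2D_x).$$
The minimum depends only on $R_1$ and $R_2$, and it vanishes exactly when they agree. Up to a constant, the objective is the strictly convex function $x^T(\Sigma_1^{-1}\circ\Sigma_2)x-2\sum_j\log x_j$. Its minimizer $x_*$ solves the matrix scaling problem of Marshall and Olkin (1968). Under $H_{02}$, $x_*$ is the vector of ratios of standard deviations.

Let $m=n_1-p-1$. Define the *oracle statistic* $T$ and the *overfit* $b$ by
$$T=\mathcal L\big(n_1S_1/m,\;D_{x_*}S_2D_{x_*}\big),\qquad b=T-\mathcal D(\hat R_1,\hat R_2)\ge0 .$$
The null law of $T$ is free of parameters, but $T$ and $b$ are unobservable.

To estimate $b$, let $P=(m/n_1)\hat R_1^{-1}$ and let $z$ minimize $z^T(P\circ\hat R_2)z-2\sum_j\log z_j$. Put
$$Q=D_z\hat R_2D_z,\qquad F=PQ,\qquad \hat G=(I+P\circ Q)^{-1},$$
$$\hat L=m^{-1}(\hat G\circ P)Q,\qquad \hat J=(I+\sqrt p\,\hat L)^{-1}.$$
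With $\psi(t)=2\log t-t+1/t$, set
$$
\begin{aligned}
\hat b={}&\frac p{n_2}+\sum_{j=1}^p\psi(z_j)+\operatorname{tr}\big[\hat J(\hat L+m^{-1}\hat G\circ F)F\big]\\
&+\frac1{n_2}\operatorname{tr}\Big[(I-\hat J)(I+\hat L)^{-1}\hat L\big\{(n_2+p)I-m\hat L-\operatorname{diag}(\hat G)F\big\}\Big].
\end{aligned}\tag{2.1}
$$
Our test statistic is
$$W_{n,2}=\mathcal D(\hat R_1,\hat R_2)+\max(\hat b,0).$$
It requires one convex minimization and $O(p^3)$ further operations.

Let $\Psi$ be the digamma function and $\nu=y_1/(1-y_1)$. For $\ell\ge2$, put
$$\mu_\ell=p\log\frac{n_\ell}m+\sum_{j=1}^p\Big\{\Psi\Big(\frac{n_1-j+1}2\Big)-\Psi\Big(\frac{n_\ell-j+1}2\Big)\Big\},$$
$$s_1^2=2\{\nu^2-\nu-\log(1-y_1)\},\qquad s_\ell^2=2\{(\nu-1)y_\ell-\log(1-y_\ell)\},$$
and $\sigma^2=s_1^2+s_2^2$. We reject $H_{02}$ when $(W_{n,2}-\mu_2)/\sigma>q_{1-\alpha}$, the $1-\alpha$ quantile of $N(0,1)$. Replacing $y_\ell$ by $p/n_\ell$ changes none of the results.

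### 2.2. Null distribution

**Assumption (a).** The populations are Gaussian and each $\Sigma_\ell$ is positive definite.

**Assumption (b).** As $p\to\infty$, $p/n_\ell\to y_\ell\in(0,1)$ for each $\ell$.

Every limit below holds along arbitrary parameter sequences that satisfy the stated conditions, and is therefore uniform.

Counting $p$ fitted parameters, as in Wilks' theorem, suggests $b\approx y_1+y_2$. Our first result shows that no constant is correct.

**Theorem 2.1.** *Suppose that Assumptions (a)–(b) hold and $R_1=R_2=R$.*

(i) *If the condition number of $R$ is at most $p^{1-\gamma}$ for a fixed $\gamma>0$, then*
$$b=\frac{y_1+y_2-y_1y_2\,\tau(R)}{1-y_1}+o_p(1),\qquad \tau(R)=\frac1p\operatorname{tr}(I+R\circ R^{-1})^{-1}.$$

(ii) *There is a sequence of one-factor correlation matrices for which $b=y_1+y_2+o_p(1)$.*

**Remark 2.1.** If $R$ consists of $2\times2$ blocks with correlation $r$, then $\tau(R)=(2-r^2)/4$. Thus $b$ varies even among well conditioned matrices. Since $\tau(R)\le1/2$ by (A.4) below, the value in (ii) lies outside the range of (i). Estimating $\tau(R)$ is therefore not enough.

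The next theorem is the main result.

**Theorem 2.2.** *Under Assumptions (a)–(b) and $H_{02}$, with no further condition on the common correlation matrix,*
$$W_{n,2}=T+O_p(p^{-1/4})\qquad\text{and}\qquad (W_{n,2}-\mu_2)/\sigma\xrightarrow{L}N(0,1).$$

*Skeleton of the proof.* The details are in Appendix B.

*Steps 1–2.* In whitened coordinates, the diagonal matrices form a commutative algebra of dimension $p$. We bound the fitted scales and their derivatives in this algebra, where no eigenvalue of $R$ appears.

*Step 3.* We express $b$ by integration by parts, following the idea of Stein (1981). The expression still contains the true scales.

*Step 4.* The fitted scales cannot replace the true ones along eigenvectors of $\hat L$ with eigenvalues of order one. There we derive a closed matrix equation. Commutativity makes its unwanted terms negligible.

*Step 5.* The matrix $\hat J$ separates these directions from the rest, which gives the two traces in (2.1).

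*Step 6.* We prove the central limit theorem for $T$. □

### 2.3. Power properties and optimality

Write $\mathcal D=\mathcal D(R_1,R_2)$, let $\|\cdot\|$ be the spectral norm, and put
$$\delta=\big\|\Sigma_1^{-1/2}D_{x_*}\Sigma_2D_{x_*}\Sigma_1^{-1/2}-I\big\| .$$
We call a sequence of alternatives *dense* if $\delta=o(p^{-1/3})$. A divergence of order one that is spread evenly over the eigenvalues has $\delta\asymp p^{-1/2}$.

**Theorem 2.3.** *Suppose that Assumptions (a)–(b) hold.*

(i) *For dense alternatives, $W_{n,2}=T+o_p(1)$. The power is $\Phi(\mathcal D/\sigma-q_{1-\alpha})+o(1)$, where $\Phi$ is the standard normal distribution function.*

(ii) *There is $c=c(y_1,y_2)>0$ such that $W_{n,2}-\mu_2\ge c\,\mathcal D-O_p(1)$ for arbitrary $R_1,R_2$. In particular, the power tends to one whenever $\mathcal D\to\infty$.*

The rate in (ii) is optimal at every $R_1$, and sample sizes of at least the dimension are needed.

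**Theorem 2.4.** *Suppose that Assumption (a) holds and $0<\alpha<1$.*

(i) *Let Assumption (b) hold and $0<c<\sqrt{y_2}-\log(1+\sqrt{y_2})$. For every sequence $R_1$ and all level $\alpha$ tests $\varphi$ of $H_{02}$,*
$$\limsup_{p\to\infty}\ \inf_{\Sigma_2:\ \mathcal D(R_1,R_2)\ge c}\mathbb E\varphi<1 .$$

(ii) *Fix $p,n_1,n_2$ with $1\le\min(n_1,n_2)<p$. For every level $\alpha$ test $\varphi(\hat R_1,\hat R_2)$ and every $c<\infty$, the infimum of $\mathbb E\varphi$ over pairs with $\mathcal D(R_1,R_2)\ge c$ is at most $\alpha$.*

**Remark 2.2.** Let $R^\eta$ be the correlation matrix of $(g_1,\dots,g_{p-1},\sum_{j<p}g_j+\eta g_p)$, where the $g_j$ are independent standard normal. Appendix C shows that $\mathcal D(R^\eta,R^{\eta^2})\to\infty$ as $\eta\to0$ with $p$ fixed. In that limit, $\operatorname{tr}(\hat R_1-\hat R_2)^2$ has the same law for this pair as for the null pair $(R^\eta,R^\eta)$. So Theorem 2.3(ii) covers alternatives that the Frobenius statistic misses. We claim optimality of the rate only, not of the constant.

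## 3. Extension to multiple sample testing problem

Let $W^{(\ell)}$ be the two sample statistic for samples $1$ and $\ell$. For fixed positive weights $\omega_2,\dots,\omega_K$ with sum one, put
$$W_{n,K}=\sum_{\ell=2}^K\omega_\ell(W^{(\ell)}-\mu_\ell),\qquad \sigma_K^2=s_1^2+\sum_{\ell=2}^K\omega_\ell^2s_\ell^2 .$$

**Theorem 3.1.** *Let $K$ be fixed and let Assumptions (a)–(b) hold. Under $H_{0K}$, $W_{n,K}/\sigma_K\xrightarrow{L}N(0,1)$ for every sequence of common correlation matrices. If $\max_\ell\mathcal D(R_1,R_\ell)\to\infty$, then $W_{n,K}\to\infty$ in probability.*

*Proof.* Under $H_{0K}$, apply Theorem 2.2 to each pair and then Lemma B.1. For the second claim, apply Theorem 2.3(ii) to each pair. □

## Appendix A: Preliminaries

### A.1. Reduction and notation

Rescaling the coordinates of either sample changes neither $\hat R_\ell$ nor $T$. We may thus assume $\Sigma_1=R_1=AA^T$ and $x_*=\mathbf 1$. Define $\Delta$, $\Omega$ and $S$ by
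$$\Delta=(A^{-1}\Sigma_2A^{-T})^{1/2},\qquad \Omega=\frac m{n_1}A^TS_1^{-1}A,\qquad A^{-1}S_2A^{-T}=\Delta S\Delta .$$
Then $m\Omega^{-1}$ and $n_2S$ are independent standard Wishart matrices with $n_1$ and $n_2$ degrees of freedom, and $\mathbb E\Omega=\mathbb ES=I$. Under $H_{02}$ we have $\Delta=I$, and $T$ equals
$$T^0=\operatorname{tr}(\Omega S)-\log\det(\Omega S)-p .$$

Let $\langle X,X'\rangle=\operatorname{tr}(X^TX')$, and let $\|\cdot\|_F$ and $\|\cdot\|_*$ be the Frobenius and trace norms. Products and quotients of vectors are entrywise. Put
$$\Lambda=\max(\|\Omega\|,\|\Omega^{-1}\|,\|S\|,\|S^{-1}\|).$$
We write $h\prec\epsilon$ if, for each $q$, $\mathbb E|h|^q\le c_q\epsilon^q$ for large $p$, uniformly in the parameters and in any indices. By the Minkowski and Hölder inequalities, such bounds may be added and multiplied.

Differentials are taken along symmetric increments of $(\Omega,S)$. A bound on a differential refers to its supremum over $\|d\Omega\|_F+\|dS\|_F\le1$.

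### A.2. Standard facts

**(F1)** We have $\Lambda\prec1$, and $\mathbb P(\Lambda\le\Lambda_0)\to1$ for a constant $\Lambda_0$. Indeed, the singular values of a $p\times n$ standard Gaussian matrix satisfy
$$\mathbb P(s_{\max}>\sqrt n+\sqrt p+t)\le e^{-t^2/2},\qquad \mathbb P\Big(s_{\min}^{-1}>\frac{te\sqrt n}{n-p+1}\Big)\le t^{-(n-p+1)} ;$$
see Halko, Martinsson and Tropp (2011, Section 10.1 and Appendix A).

Each function $h$ to which we apply (F2) or (F3) is smooth on the positive definite cone. It and its differential are bounded by $c_p\Lambda^c$ with $c$ absolute. The Wishart densities vanish at the boundary to an order proportional to $p$, so for large $p$ there are no boundary terms or integrability problems.

**(F2)** If $dh\prec\epsilon$, then $h-\mathbb Eh\prec\epsilon p^{-1/2}$. This is the Gaussian Poincaré inequality $\|h-\mathbb Eh\|_{L^q}\le c_q\|\nabla h\|_{L^q}$, since the map from the Gaussian data to $(\Omega,S)$ has derivative of norm at most $c\Lambda^3p^{-1/2}$.

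Applying (F2) to an orthonormal basis shows that the projection of $\Omega S-I$ on any deterministic subspace of dimension $O(p)$ has Frobenius norm $\prec1$.

**(F3)** For a fixed matrix $X$,
$$\mathbb E\big[h\operatorname{tr}X(S-I)\big]=n_2^{-1}\,\mathbb E\,dh\big[dS=XS+SX^T\big],\tag{A.1}$$
$$\mathbb E\big[h\operatorname{tr}X(\Omega-I)\big]=m^{-1}\,\mathbb E\,dh\big[d\Omega=\Omega(X+X^T)\Omega\big].\tag{A.2}$$
The first is Gaussian integration by parts. The second is the Stein–Haff identity [Haff (1979)]. We also use the inverse Wishart formula
$$\operatorname{Var}\operatorname{tr}(X\Omega)=\frac{m(\|X\|_F^2+\operatorname{tr}X^2)+2(\operatorname{tr}X)^2}{(m+1)(m-2)} .\tag{A.3}$$

**(F4)** The symmetric bilinear form $\xi(X,X')=\langle X,\Omega X'S\rangle-\langle X,X'\rangle$ satisfies $|\xi(X,X')|\le\Lambda^2\|X\|_F\|X'\|_F$. The event
$$\mathcal E=\{\Lambda\le\Lambda_0,\ |p^{-2}\operatorname{tr}\Omega\operatorname{tr}S-1|\le p^{-1/2}\}$$
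has probability tending to one. For fixed $X,X'$ and $t\ge2$,
$$\mathbb P\big(\mathcal E,\ |\xi(X,X')|>t\|X\|_F\|X'\|\big)\le2e^{-cpt^2}.$$

To prove this, conjugate $\Omega$ and $S$ by independent Haar elements of $SO(p)$, which preserves their law and $\mathcal E$. On $\mathcal E$, the Haar mean of $\xi$ has modulus at most $\|X\|_F\|X'\|$. Its Lipschitz constant in the rotations is $O(\|X\|_F\|X'\|)$. A 1-Lipschitz function on $SO(p)^2$ deviates from its mean by $t$ with probability at most $2e^{-cpt^2}$ [Meckes (2019, Theorem 5.17)].

### A.3. The algebra of rescalings

Put $M(a)=A^{-1}D_aA$ and $H=R_1\circ R_1^{-1}$. The set $\mathcal A=\{M(a):a\in\mathbb R^p\}$ is a commutative algebra containing $I$, and
$$|a|^2=\operatorname{tr}M(a)^2\le\|M(a)\|_F^2=a^THa .\tag{A.4}$$
This is Fiedler's inequality $H\succeq I$. Let $\Pi$ be the orthogonal projection on $\mathcal A$, and let $E_1,\dots,E_p$ be an orthonormal basis of $\mathcal A$. The matrices
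$$\Theta_1=m^{-1}\sum_kE_k^TE_k,\qquad\Theta_2=m^{-1}\sum_kE_kE_k^T$$
are positive definite and have trace $p/m$.

**Lemma A.1.** *For $X\in\mathcal A$, $\sum_k\|E_kX\|_F^2=\sum_k\|XE_k\|_F^2\le\sqrt p\,\|X\|_F^2$. Moreover, $\operatorname{tr}(\Theta_1\Theta_2)\le p/m^2$.*

*Proof.* The array $t_{abcd}=\sum_k(E_k)_{ab}(E_k)_{cd}$ has sum of squares $p$. By commutativity,
$$\sum_k\|E_kX\|_F^2=\sum_k\langle E_kX,XE_k\rangle=\sum_{a,b,c,d}t_{abcd}X_{ac}X_{bd}.$$
The Cauchy–Schwarz inequality gives the first claim. Summing the identity over $X=E_l$ gives $m^2\operatorname{tr}(\Theta_1\Theta_2)=\sum t_{abcd}t_{acbd}\le p$. □

The smallness of sums with crossed indices is a familiar idea from Bandeira, Boedihardjo and van Handel (2023). Here commutativity turns an uncrossed sum into a crossed one.

## Appendix B: Proof of Theorem 2.2

### Step 1. The fitted scales

Let $\hat H=(m/n_1)S_1^{-1}\circ S_2$. Then $a^T\hat Ha'=\langle M(a),\Omega M(a')S\rangle$, so $\hat H\succeq\Lambda^{-2}H$. Let $x$ minimize
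$$f(x)=x^T\hat Hx-2\sum_i\log x_i .$$
Then $\hat Hx=1/x$ and $b=f(\mathbf 1)-f(x)$. Put
$$u=x-\mathbf 1,\qquad U=M(u),\qquad B=I+U,\qquad Y=\Omega BS .$$
Substituting $\mathbf 1=x-u$ and $\hat Hx=1/x$ gives
$$\phi:=-\langle U,\Omega S-I\rangle=u^T\hat Hu+\sum_i\frac{u_i^2}{x_i},\qquad b=\phi+\sum_i\psi(x_i).\tag{B.1}$$
We have $\Lambda^{-2}\|U\|_F^2\le\phi\le\|U\|_F\|\Pi(\Omega S-I)\|_F$. Hence (F2) yields
$$\|U\|_F\prec1,\qquad\sum_i\log^2x_i\le\sum_iu_i^2/x_i\prec1 .\tag{B.2}$$

For an invertible $X$ with singular values $\varsigma_i$, put
$$\kappa(X)=\|X\|_F^2-\log\det(XX^T)-p=\sum_i(\varsigma_i^2-\log\varsigma_i^2-1).$$
Since $u_i-\log x_i\le u_i^2/x_i$, we get $\kappa(B)=\|U\|_F^2+2\sum_i(u_i-\log x_i)\prec1$. It follows that $\|B^{-1}\|=O_p(1)$.

### Step 2. Derivatives

Let $G=(\hat H+D_x^{-2})^{-1}$ and $N_k=M(G^{1/2}e_k)$. Since $G\preceq\Lambda^2H^{-1}$, the matrix expressing the $N_k$ in terms of the $E_k$ has norm at most $\Lambda$. So for every linear map $\mathcal F$ into a Euclidean space,
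$$\sum_k|\mathcal F(N_k)|^2\le\Lambda^2\sum_k|\mathcal F(E_k)|^2 .\tag{B.3}$$

Differentiating $\hat Hx=1/x$ gives $dx=-G(d\hat H)x$, that is,
$$dU=-\sum_kN_k\,\langle N_k,\ (d\Omega)BS+\Omega B\,dS\rangle .\tag{B.4}$$
The squared coefficients in (B.4) sum to $dx^TG^{-1}dx$, which is $\prec1$ by (B.3). Thus $\|dU\|_F\prec1$ and $\max_i|dx_i/x_i|\prec1$. Also $|a^T(d\hat H)a|\le\Lambda^3a^T\hat Ha$. Consequently $dG=G^{1/2}ZG^{1/2}$ with $\|Z\|\prec1$.

Define
$$\rho=\frac1m\sum_kN_k^T\Omega N_k,\qquad\tilde\rho=\frac1m\sum_kN_k^T\Omega UN_k,$$
$$C=\frac1m\sum_kN_k^TYN_k^T,\qquad\Gamma=\frac1{n_2}\sum_kN_k^TN_k^T .$$
These sums are linear in $G$, because $\sum_kN_k\otimes N_k=\sum_{i,j}G_{ij}M(e_i)\otimes M(e_j)$. With or without transposes on the $N_k$,
$$\Big\|\sum_{k,l}Z_{kl}N_kXN_l\Big\|_*\le\|X\|\sum_k\|N_k\|_F\Big\|\sum_lZ_{kl}N_l\Big\|_F\le p\Lambda^2\|Z\|\|X\| .\tag{B.5}$$
Hence the four matrices and their differentials have trace norms $\prec1$.

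Call a random matrix $X$ *regular* if $\|X\|\prec1$ and $\|dX\|_F\prec1$. The four matrices above are regular, as are $\Omega$, $S$, $U$, and finite sums and products of regular matrices.

By (B.3), $\rho\preceq\Lambda^3\Theta_1$. Lemma A.1, (B.2), (B.3) and the Cauchy–Schwarz inequality now give
$$\|\rho^{1/2}U\|_F+\|\tilde\rho\|_*+\|\Gamma U^T\|_*\prec p^{-1/4}.\tag{B.6}$$
For example, $\|\tilde\rho\|_*\le\Lambda m^{-1}(\sum_k\|N_k\|_F^2)^{1/2}(\sum_k\|UN_k\|_F^2)^{1/2}$.

Finally, for all vectors $v,w$,
$$|v^TCw|\le\frac{\|Y\|}m\sum_k|N_kv||N_k^Tw|\le\Lambda^{3/2}\|Y\|(v^T\rho v)^{1/2}(w^T\Theta_2w)^{1/2}.$$
Therefore
$$C=\rho^{1/2}C_0\Theta_2^{1/2}\quad\text{with}\quad\|C_0\|\prec1 .\tag{B.7}$$

### Step 3. An expression for the overfit

Let $\mathcal F$ be a linear map on matrices that may depend on $S$ but not on $\Omega$. Apply (A.2) with $h=u_i$ and $X=\mathcal F(M(e_i))$, sum over $i$, and use (B.4). This gives
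$$\mathbb E\operatorname{tr}[\mathcal F(U)(\Omega-I)]=-\frac1m\mathbb E\sum_k\big\langle N_k,\ \Omega\{\mathcal F(N_k)+\mathcal F(N_k)^T\}Y\big\rangle .\tag{B.8}$$

Write $-\phi=\operatorname{tr}U(S-I)+\operatorname{tr}US(\Omega-I)$. The increment $dS=M(a)S+SM(a)^T$ rescales the second sample, so it gives $dx=-ax$. By (A.1), (A.4) and (B.2),
$$\mathbb E\operatorname{tr}U(S-I)=-n_2^{-1}\mathbb E\sum_ix_i=-p/n_2+O(p^{-1/2}).$$
For the second term, take $\mathcal F(X)=XS$ in (B.8). Its expectation is $-\mathbb E\{\operatorname{tr}(\rho SY)+\operatorname{tr}(C\Omega S)\}$.

Both traces have differentials $\prec1$ by Step 2. So does $\phi$, because $dU\in\mathcal A$ and $\|\Pi(\Omega S-I)\|_F\prec1$. With $L=\rho S$, (F2) gives
$$\phi=p/n_2+\operatorname{tr}(LY)+\operatorname{tr}(C\Omega S)+O_p(p^{-1/2}).\tag{B.9}$$

### Step 4. A closed equation

Write $X\simeq X'$ if $v^T(X-X')w\prec p^{-1/2}$ uniformly over deterministic unit vectors $v,w$. For regular matrices it suffices, by (F2), to check this in expectation.

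Expanding in eigenvectors of $\Theta_i$ and $\Theta_j$, whose traces are bounded, shows that
$$X\simeq0\quad\Longrightarrow\quad\|\Theta_i^{1/2}X\Theta_j^{1/2}\|_F\prec p^{-1/2}.\tag{B.10}$$
Here $\Theta_1$ may be replaced by $\rho$, since $\rho\preceq\Lambda^3\Theta_1$. As $\Omega S\simeq I$, (B.10) and the second claim of Lemma A.1 give
$$\|\Theta_2^{1/2}\Omega S\rho^{1/2}\|_F\prec p^{-1/2}.\tag{B.11}$$

Now decompose
$$SY=S\Omega S+S(\Omega-I)US+(S-I)US+US .$$
Since $\mathbb ES^2=\{1+(p+1)/n_2\}I$, we have $S\Omega S\simeq(1+p/n_2)S$. Taking $\mathcal F(X)=XSwv^TS$ in (B.8) gives
$$S(\Omega-I)US\simeq-SY\rho S-(SC\Omega S)^T .$$

For the third term, apply (A.1) to
$$v^T(S-I)USw=\sum_{i,j}u_i(Sw)_j\operatorname{tr}\big[M(e_i)e_jv^T(S-I)\big].$$
Differentiating $(Sw)_j$ contributes $n_2^{-1}(v^TSw\operatorname{tr}U+v^TSU^Tw)\prec p^{-1/2}$. Differentiating $u_i$ contributes
$$-n_2^{-1}\sum_k\big(v^TSN_k^T\Omega BN_kSw+w^TSN_k^TN_k^TYv\big).$$
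Hence $(S-I)US\simeq-(m/n_2)S(\rho+\tilde\rho)S-(S\Gamma Y)^T$. Altogether,
$$SY(I+\rho S)\simeq\Big(1+\frac p{n_2}\Big)S-\frac m{n_2}S\rho S-(S\Gamma Y)^T+\Big\{US-\frac m{n_2}S\tilde\rho S\Big\}-(SC\Omega S)^T .$$

Multiply on the left and right by $\rho^{1/2}$, and put $L_0=\rho^{1/2}S\rho^{1/2}$ and $V=\rho^{1/2}SY\rho^{1/2}$. The term in braces is controlled by (B.6), the last term by (B.7) and (B.11), and the error in $\simeq$ by (B.10). We obtain
$$V(I+L_0)=\Big(1+\frac p{n_2}\Big)L_0-\frac m{n_2}L_0^2-(\rho^{1/2}S\Gamma Y\rho^{1/2})^T+Z_1+Z_2,\tag{B.12}$$
where $\|Z_1\|_*\prec p^{-1/4}$ and $\|Z_2\|_F\prec p^{-1/2}$.

### Step 5. Comparison with the estimator

Let $J=(I+\sqrt pL)^{-1}$ and $\chi(t)=\sqrt p\,t/(1+\sqrt p\,t)$, so that $I-J=\chi(L)$. For rational $h$ without poles in $[0,\infty)$, we have $h(L)\rho^{1/2}=\rho^{1/2}h(L_0)$. Moreover,
$$\|J\rho^{1/2}\|^2\le\Lambda\sup_{t\ge0}\frac t{(1+\sqrt p\,t)^2}\le\frac\Lambda{\sqrt p},\qquad\|\chi(L_0)\|_F^2\le\sqrt p\operatorname{tr}L_0\prec\sqrt p .\tag{B.13}$$
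We insert $I=J+(I-J)$ in both traces of (B.9).

*Terms with $J$.* By (B.7) and (B.13), $\|JL\|_F+\|JC\|_F\prec p^{-1/4}$. Since $B=I+U$ and $Y=\Omega S+\Omega US$, (B.2) gives
$$\operatorname{tr}(JLY)+\operatorname{tr}(JC\Omega S)=\operatorname{tr}[J(LB^T+C)Y]+O_p(p^{-1/4}).$$

*Terms with $I-J$.* By (B.7), (B.11) and (B.13),
$$\operatorname{tr}[(I-J)C\Omega S]=\operatorname{tr}[\chi(L_0)C_0\Theta_2^{1/2}\Omega S\rho^{1/2}]\prec p^{-1/4}.$$
Next, $\operatorname{tr}[(I-J)LY]=\operatorname{tr}[\chi(L_0)V]$, and we substitute for $V$ from (B.12). The matrix $Z_1$ contributes $\prec p^{-1/4}$ because $\|\chi(L_0)\|\le1$. So does $Z_2$, by (B.13). The transpose in (B.12) may be dropped, as $\chi(L_0)(I+L_0)^{-1}$ is symmetric. Also $\Gamma-\Gamma B^{-T}=\Gamma U^TB^{-T}$ has trace norm $O_p(p^{-1/4})$ by (B.6).

Collecting terms,
$$
\begin{aligned}
\phi={}&\frac p{n_2}+\operatorname{tr}[J(LB^T+C)Y]\\
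&+\operatorname{tr}\Big[(I-J)(I+L)^{-1}L\Big\{\Big(1+\frac p{n_2}\Big)I-\frac m{n_2}L-\Gamma B^{-T}Y\Big\}\Big]+O_p(p^{-1/4}).
\end{aligned}\tag{B.14}
$$

These traces are observable. Let $D=\operatorname{diag}(S_1)^{1/2}D_x^{-1}$. The definitions give
$$z_j=x_j\{(S_2)_{jj}/(S_1)_{jj}\}^{1/2},\qquad Q=D^{-1}S_2D^{-1},\qquad\hat G=D_x^{-1}GD_x^{-1}.$$
Using $\sum_kD_{G^{1/2}e_k}XD_{G^{1/2}e_k}=G\circ X$, we see that the similarity $X\mapsto DA^{-T}XA^TD^{-1}$ maps
$$L\mapsto\hat L,\qquad B^TY\mapsto F,\qquad CY\mapsto m^{-1}(\hat G\circ F)F,\qquad\Gamma B^{-T}Y\mapsto n_2^{-1}\operatorname{diag}(\hat G)F .$$
So the traces in (B.14) are those in (2.1).

It remains to compare $\sum\psi(z_j)$ with $\sum\psi(x_j)$. The derivative of $\psi(e^s)=2s-2\sinh s$ is $O(s^2)$ on bounded sets. By (B.2), whenever $\sum|t_j|^3=o_p(1)$,
$$\sum_j|\psi(x_je^{t_j})-\psi(x_j)|=O_p\Big(\max_j|t_j|+\sum_j|t_j|^3\Big).\tag{B.15}$$
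Here $t_j=\frac12\log\{(S_2)_{jj}/(S_1)_{jj}\}\prec p^{-1/2}$, so the right side is $O_p(p^{-1/4})$.

By (B.1), $\hat b=b+O_p(p^{-1/4})$. Since $b\ge0$, the same holds for $\max(\hat b,0)$. This proves $W_{n,2}=T+O_p(p^{-1/4})$.

### Step 6. The oracle statistic

The case $K=2$ of the following lemma completes the proof.

**Lemma B.1.** *Let $T_\ell$ be the oracle statistic for samples $1$ and $\ell$. Under Assumptions (a)–(b) and $H_{0K}$, $\sum_{\ell\ge2}\omega_\ell(T_\ell-\mu_\ell)\xrightarrow{L}N(0,\sigma_K^2)$.*

*Proof.* Bartlett's decomposition gives $\mathbb ET_\ell=\mu_\ell$. Given $\Omega$, the $T_\ell$ are independent. Let $S$ be the whitened covariance matrix of sample $\ell$. For fixed $t$, large $p$ and $\|\Omega\|\le\Lambda_0$, the Wishart integral gives
$$\mathbb E\big[e^{t\operatorname{tr}\Omega S}(\det S)^{-t}\mid\Omega\big]=\det(I-2t\Omega/n_\ell)^{t-n_\ell/2}\,\mathbb E(\det S)^{-t}.$$
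Its logarithm equals
$$t(\operatorname{tr}\Omega-\mathbb E\log\det S)+t^2\big\{n_\ell^{-1}(\operatorname{tr}\Omega^2-2\operatorname{tr}\Omega)-\log(1-y_\ell)\big\}+o(1).$$
In probability, $p^{-1}\operatorname{tr}\Omega\to1$ and $p^{-1}\operatorname{tr}\Omega^2\to1+\nu$. So the conditional law of $T_\ell-\mathbb E(T_\ell\mid\Omega)$ tends to $N(0,s_\ell^2)$.

Up to a constant, $\mathbb E(T_\ell\mid\Omega)=\operatorname{tr}\Omega-\log\det\Omega$. Suitably centered traces of functions of a Wishart matrix that are analytic near its limiting spectrum are jointly asymptotically normal [Bai and Silverstein (2004)]. This applies to $1/t$ and $\log t$, and (F2) gives convergence of moments. By (A.3), (A.2) and Bartlett's decomposition,
$$\operatorname{Var}\operatorname{tr}\Omega\to2\nu+2\nu^2,\qquad\operatorname{Cov}(\operatorname{tr}\Omega,\log\det\Omega)\to2\nu,$$
and $\operatorname{Var}\log\det\Omega\to-2\log(1-y_1)$. The limiting variance of the conditional mean is thus $s_1^2$. □

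## Appendix C: Proofs of the other theorems

### C.1. Proof of Theorem 2.1

(i) Let $g=\hat H\mathbf 1-\mathbf 1$ and $a=-(I+H)^{-1}g$. By (F2), $\|M(a)\|_F\prec1$ and $a_i\prec p^{-1/2}$. Hence $\|M(a)\|\le p^{(1-\gamma)/2}\max_i|a_i|=o_p(1)$.

Fix $\eta,c_0>0$ and a sequence $\epsilon_p\to0$. Take $\eta$-nets of the sets
$$\{X\in\mathcal A:\|X\|_F\le1\}\qquad\text{and}\qquad\{X'\in\mathcal A:\|X'\|_F\le c_0,\ \|X'\|\le\epsilon_p\}.$$
They contain $e^{O(p)}$ pairs. On $\mathcal E$, each pair has $|\xi|>\eta$ with probability at most $2\exp(-cp\eta^2/\epsilon_p^2)$, by (F4). The discretization error is at most $\Lambda_0^2(1+c_0)\eta$. It follows that
$$\sup\{|\xi(X,M(a))|:X\in\mathcal A,\ \|X\|_F\le1\}=o_p(1).$$

Now $\frac12\nabla f(\mathbf 1+a)=(\hat H-H)a-a^2/(\mathbf 1+a)$. By the last display and (A.4), its inner product with any $w$ is $o_p(1)\|M(w)\|_F$, uniformly in $w$. Since $\nabla^2f\succeq2\Lambda^{-2}H$,
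$$b=f(\mathbf 1)-f(\mathbf 1+a)+o_p(1)=g^T(I+H)^{-1}g+o_p(1).$$
This quadratic form has differential $-2\langle M(a),d(\Omega S)\rangle\prec1$, so it is within $o_p(1)$ of its mean.

Conditioning on $S$ and using (A.3),
$$\operatorname{Var}\langle X,\Omega S\rangle=\Big(\frac1m+\frac1{n_2}\Big)(\|X\|_F^2+\operatorname{tr}X^2)+\frac{p\|X\|_F^2}{mn_2}+O\Big(\frac{\|X\|_F^2+(\operatorname{tr}X)^2}{p^2}\Big).$$
Sum this over $X=M((I+H)^{-1/2}e_k)$. The sums of $\|X\|_F^2$ and $\operatorname{tr}X^2$ are $p(1-\tau)$ and $p\tau$, and the sum of $(\operatorname{tr}X)^2$ is at most $p$. The mean is therefore $\nu+y_2+\nu y_2(1-\tau)+o(1)$, which is the stated value.

(ii) Let both populations be that of $(g_1,g_1+\eta g_2,\dots,g_1+\eta g_p)$, with independent standard normal $g_j$. Whiten by the corresponding triangular matrix. For $x=t\mathbf 1+\eta w$ with $w_1=0$, we have $M(x)=tI+we_1^T+\eta D_w$.

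Let $\eta\to0$ with $p$ fixed. As a convex function of $(t,w)$, $f$ converges to
$$\operatorname{tr}\big[\Omega(tI+we_1^T)S(tI+we_1^T)^T\big]-2p\log t .$$
The limit has a unique minimizer, so the minima converge. Minimizing the trace over $w$ gives $t^2(\operatorname{tr}\Omega S-\beta)$, where
$$\beta=(S\Omega S)_{11}/S_{11}-S_{11}/(\Omega^{-1})_{11}.$$
Thus $b\to\operatorname{tr}\Omega S-p-p\log\{(\operatorname{tr}\Omega S-\beta)/p\}$.

As $p\to\infty$, $\operatorname{tr}\Omega S=p+O_p(1)$, so this limit is $\beta+o_p(1)=(1+y_2)-(1-y_1)+o_p(1)$. Choose $\eta=\eta_p\to0$ fast enough. □

### C.2. Proof of Theorem 2.3

Since $x_*=\mathbf 1$, we have $\mathcal D=\kappa(\Delta)$. The first-order condition is $\Pi(\Delta^2-I)=0$.

(i) Use primes for quantities computed from $(\Omega,S')$, where $S'=\Delta S\Delta$. Unprimed quantities are computed from the null data $(\Omega,S)$. Note that $\|\Delta-I\|\le\delta$.

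The difference $T-T^0$ has mean $\mathcal D$ and differential $\prec\sqrt p\,\delta$. Each $\langle E_k,\Omega(S'-S)\rangle$ has mean zero and differential $\prec\delta$. By (F2),
$$T=T^0+\mathcal D+O_p(\delta),\qquad\|\Pi(\Omega(S'-S))\|_F=O_p(\delta).$$

Subtract the two first-order conditions and put $w=x'-x$. Then
$$w^T\hat H'w+\sum_i\frac{w_i^2}{x_ix_i'}=-\langle M(w),\Omega(I+U)(S'-S)\rangle\le O_p(\delta)\|M(w)\|_F .$$
Hence $\|B'-B\|_F=O_p(\delta)$ and $\sum_i\log^2(x_i'/x_i)=O_p(\delta^2)$. The identities (B.1) are algebraic and hold for both data sets. Together with (B.15), they give $b'=b+o_p(1)$.

In the positive semidefinite order, $S'$ is within a factor $1+O_p(\delta)$ of $S$. The same then holds for $G'$ and $G$, and for $\rho'$ and $\rho$. By (B.5), the matrices $L$, $C$ and $\Gamma$ change by $O_p(\delta)$ in trace norm. The identity $(I+tL)^{-1}=S^{-1}(S^{-1}+t\rho)^{-1}$ shows that $J$ and $(I+L)^{-1}$ change by $O_p(\delta)$ in spectral norm. So the traces in (B.14), which equal those in (2.1), change by $o_p(1)$.

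Finally, $\log(z_j'/x_j')\prec\delta+p^{-1/2}$ and $p\delta^3\to0$, so (B.15) applies again. Thus $\hat b'=\hat b+o_p(1)=b'+o_p(1)$. It follows that $W_{n,2}=T+o_p(1)=T^0+\mathcal D+o_p(1)$, and Lemma B.1 gives the power.

(ii) Let $X$ range over the matrices $M(x)\Delta$ with $x>0$. Then
$$W_{n,2}-T^0\ge\mathcal D(\hat R_1,\hat R_2)-T^0=\min_X\Xi(X),\qquad\Xi(X)=\kappa(X)+\xi(X,X)-\xi(I,I).$$
The function $x\mapsto\kappa(X)-\|X-\Delta\|_F^2$ is convex and stationary at $\mathbf 1$. Therefore $\kappa(X)\ge\mathcal D+\|X-\Delta\|_F^2$.

If $O$ is the orthogonal polar factor of $X$, then $\|X-O\|_F^2=\sum_i(\varsigma_i-1)^2\le\kappa(X)$. In particular, $\|\Delta-I\|_F^2\le\mathcal D$. So $\kappa(X)\le r^2$ implies
$$\|X-\Delta\|_F\le r,\qquad\|X-O\|_F\le r,\qquad\|X-I\|_F\le2r,\qquad\|O-I\|_F\le3r .$$
Let $\zeta\prec1$ be the norm of the projection of $\Omega S-I$ on the span of $\mathcal A\Delta$ and $I$. We work on $\mathcal E$.

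Fix a small $\eta>0$ and let $r\ge2/\eta$. The shell $\{(1-\eta)r^2\le\kappa(X)\le r^2\}$ has an $\eta r$-net of at most $(3/\eta)^p$ points. At a net point $X_0$ with polar factor $O$,
$$\xi(X_0,X_0)-\xi(I,I)=\xi(X_0-O,X_0-O)+2\xi(X_0-O,O)+\xi(O-I,O+I).$$
The first term is at least $-(1-\Lambda_0^{-2})r^2$. By (F4) with $t=\eta r$, the other two sum to at least $-8\eta r^2$, except with probability $4e^{-cp\eta^2r^2}$.

For $X$ in the shell within $\eta r$ of $X_0$,
$$|\xi(X,X)-\xi(X_0,X_0)|=|\xi(X-X_0,X+X_0-2I)+2\xi(X-X_0,I)|\le4\Lambda_0^2\eta r^2+2\eta r\zeta .$$
Choose $\eta$ with $(9+4\Lambda_0^2)\eta\le\Lambda_0^{-2}/2$. Then throughout the shell,
$$\Xi(X)\ge\frac{r^2}{2\Lambda_0^2}-2\eta r\zeta\ge\frac{\kappa(X)}{4\Lambda_0^2}-4\Lambda_0^2\zeta^2 .$$

Apply this with $r_j^2=r_0^2(1-\eta)^{-j}$ for $j\ge0$. If the constant $r_0$ is large, the total failure probability $\sum_j4(3/\eta)^pe^{-cp\eta^2r_j^2}$ tends to zero. On the remaining set $\{\kappa(X)\le r_0^2\}$,
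$$\Xi(X)=\kappa(X)+\xi(X-I,X-I)+2\xi(X-I,I)\ge\kappa(X)-4\Lambda_0^2r_0^2-4r_0\zeta .$$
Since $\kappa(X)\ge\mathcal D$ and $T^0-\mu_2=O_p(1)$, the claim follows. □

### C.3. Proof of Theorem 2.4

(i) Choose $0<h<\sqrt{y_2}$ with $h-\log(1+h)>c$. Take zero means, $\Sigma_1=AA^T$ and $\Sigma_2=A(I+hvv^T)A^T$, with $v$ uniform on the unit sphere. Put $\Delta_v=(I+hvv^T)^{1/2}$. For $x>0$ and $U=M(x)-I$,
$$\kappa(M(x)\Delta_v)\ge\kappa(\Delta_v)+2h\langle U,vv^T\rangle+\|U\|_F^2\ge h-\log(1+h)-h^2\|\Pi(vv^T)\|_F^2 .$$
Since $\sum_k(\operatorname{tr}E_k)^2=p$,
$$\mathbb E\|\Pi(vv^T)\|_F^2\le\sum_k\frac{(\operatorname{tr}E_k)^2+2}{p(p+2)}=\frac3{p+2}.$$
So $\mathcal D\ge c$ with prior probability tending to one.

For a rank-one spike $h<\sqrt{y_2}$, the null and alternative laws of the whitened sample eigenvalues are mutually contiguous [Onatski, Moreira and Hallin (2013)]. Their likelihood ratio is that of our mixture over $v$. If the minimal power tended to one along a subsequence, the acceptance probability would tend to zero under the mixture. It would then tend to zero under the null, contradicting $\alpha<1$.

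(ii) Let $A_\eta$ be the triangular matrix that defines the vector in Remark 2.2. The matrix $A_\eta^{-1}D_xA_{\eta^2}$ has diagonal $(x_1,\dots,x_{p-1},\eta x_p)$. The other entries of its last row are $(x_p-x_j)/\eta$.

Suppose that its $\kappa$-value stayed bounded along a sequence $\eta\to0$. Then its entries, and hence all $x_j$, would stay bounded. Its determinant $\eta\prod_jx_j$ would tend to zero, forcing $\kappa\to\infty$. This contradiction shows that $\mathcal D(R^\eta,R^{\eta^2})\to\infty$.

Consider a sample from $R^\eta$ with $n<p$ degrees of freedom. After centering, its variables are independent standard Gaussian vectors $X_1,\dots,X_{p-1}\in\mathbb R^n$ and $X_p=\sum_{j<p}X_j+\eta\varepsilon$, where $\varepsilon$ is another independent standard Gaussian vector. The sample correlation matrix is a function of $X_p$ and the directions $X_j/|X_j|$, $j<p$.

These directions span $\mathbb R^n$ almost surely. Given them, the lengths have a joint density, so $\sum_{j<p}X_j$ has a density on $\mathbb R^n$. Adding $\eta\varepsilon$ therefore changes its conditional law by $o(1)$ in total variation. By dominated convergence, the laws of the sample correlation matrix under $R^\eta$ and $R^{\eta^2}$ are $o(1)$ apart.

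Compare the alternative $(R^\eta,R^{\eta^2})$ with the null $(R^\eta,R^\eta)$ if $n_2<p$, and with $(R^{\eta^2},R^{\eta^2})$ if $n_1<p$. The power is at most $\alpha+o(1)$ as $\eta\to0$. □
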